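# INFINITE GEOMETRIC PROGRAMS WITHOUT A DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent geometric program with finitely many terms has no duality gap. Here the number of variables stays finite, but there may be infinitely many constraints and each may be an infinite series. We determine exactly which arrays of constraint exponents exclude a gap for every consistent choice of the positive coefficients, of a posynomial objective, and of finitely many further posynomial constraints. There are two obstructions. One is a sequence of exponents whose directions approach a supporting subspace. The other is a sequence of exponents tending to zero, and it is governed by a logarithmic threshold. When monomial substitutions of the variables are also admitted, exact criteria are found for Duffin's two duality theorems on subconsistent programs. The three criteria are distinct. In particular, a consistent program built from finitely many monomials has no gap, however many constraints it has.

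## 1. Introduction

Duffin [1] derived the duality theory of geometric programming [2, 3] from that of linear programming. Write $M_A$ for the infimum of the primal program A, $m_A$ for its subinfimum, and $M_B$ for the supremum of the dual program B. With the conventions of Section 2, his Theorems 6, 4a and 4b take the following form.

- **(I)** If A is consistent, then $M_A=M_B$.
- **(II)** If A is subconsistent, then $m_A=M_B$.
- **(III)** If B is consistent and $M_B<\infty$, then A is subconsistent and $m_A=M_B$.

These statements hold for all positive coefficients, but they assume finitely many terms. This paper finds exactly how far that assumption can be relaxed, with finitely many variables, if the coefficients are to remain arbitrary.

Some restriction is needed, because infinite linear programs can have a gap [4]. Geometric programs also have a second source of gaps. Consider minimizing $1/t_1$ subject to $\frac12t_1+\frac12t_2^{1/n}\le1$ for $n=1,2,\dots$. The constraint exponents point in only two directions, and yet $M_A=1$ while $M_B=1/2$.

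We fix an array of constraint exponents, called a pattern. The programs over it are obtained by substituting monomials for the variables, choosing positive coefficients, and adjoining any finite geometric program. Section 3 defines two kinds of obstruction in terms of the exponents alone. The principal result, Theorem 4, states that (I) holds for all programs over a pattern if and only if the pattern has no obstruction. Theorems 3a and 3b give the corresponding criteria for (II) and (III). Duffin's theorems are the case of the empty pattern.

As an illustration, take the constraints

$$c_n\,t_1^{(\log n)^\gamma}+c_n'\,t_2^{1/n}\le 1,\qquad n=2,3,\dots \tag{1.1}$$

Statement (I) holds for all programs over this pattern exactly when $\gamma>1$. Statement (II) does so exactly when $\gamma\ne0$, and (III) does so for no $\gamma$.

Earlier extensions of (I) go in other directions. Rockafellar [5], Kummer [6] and Tseng [7] exclude a Lagrangian gap for faithfully convex, weakly analytic or separable constraints, but only for finitely many of them. For infinitely many constraints the usual hypothesis concerns recession, as in Karney [8]. In its basic form it asks that every common direction of recession be a direction of constancy, and no such assumption is made here. There are exact criteria for linear semi-infinite systems [9] and for robust convex programs [10], but they involve the coefficients as well as the exponents. The closest question in spirit is that of Schurr, Tits and O'Leary [11], who ask which constraint matrices give conic duality for all remaining data. I know of no earlier criterion of the present kind for infinite geometric programs.

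Three ideas are borrowed. Deleting the terms that can be driven to zero comes from the treatment of degenerate programs in [2, 3]. Chains of faces are used for exponential families by Csiszár and Matúš [12]. Averaging with a feasible point to make room for the deleted terms is the device of [1, Theorem 5]. The new work is to decide when the deleted terms can be restored in infinitely many constraints at once, and to construct a gap in all other cases.

From [1] the proofs use only weak duality and statement (III) for finite programs. The rest is elementary convexity.

## 2. Definition of infinite geometric programs.

We work with the variables $z_j=\log t_j$. A *pattern* is a family of exponents $a_i\in\mathbb R^m$, $i\in I$, together with a partition of $I$ into nonempty *blocks* $I_k$. Each block is finite or countable. The number of blocks is arbitrary, and exponents may be repeated. The block containing $i$ has index $k(i)$. Given coefficients $c_i>0$, put

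$$u_i(z)=c_ie^{a_i\cdot z},\qquad g_k(z)=\sum_{i\in I_k}u_i(z). \tag{2.1}$$

The functions $g_k$ are convex and may take the value $+\infty$. The word *posynomial* is reserved for finite sums. In a program the blocks are indexed by $K\cup\{0\}$, where $0\notin K$. The pattern of a program includes its block $I_0$.

**Primal program A.** Minimize $g_0(z)$ subject to $g_k(z)\le1$ for all $k\in K$.

A point is *feasible* if it satisfies the constraints and $g_0$ is finite there. Program A is *consistent* if it has a feasible point. It is *superconsistent* if at some feasible point the constraint functions have a common upper bound less than 1. The infimum of $g_0$ over the feasible points is $M_A$, with $M_A=\infty$ if there are none.

For $0<\theta<1$ let $A^\theta$ be the program with every coefficient multiplied by $\theta$. Program A is *subconsistent* if every $A^\theta$ is consistent. The value $M_{A^\theta}$ is nondecreasing in $\theta$, and its limit as $\theta\to1$ is the *subinfimum* $m_A$.

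**Dual program B.** Maximize

$$v(\delta)=\prod_{\delta_i>0}\Big(\frac{\lambda_{k(i)}c_i}{\delta_i}\Big)^{\delta_i},\qquad \lambda_k=\sum_{i\in I_k}\delta_i, \tag{2.2}$$

over the families $\delta_i\ge0$ of finite support which satisfy

$$\lambda_0=1,\qquad \sum_i\delta_ia_i=0. \tag{2.3}$$

Program B is *consistent* if such a $\delta$ exists. Its supremum is $M_B$, with $M_B=0$ if B is inconsistent. For finite $I$ these are the programs of [1].

Weak duality [1, Theorem 1] says that $v(\delta)\le g_0(z)$ when $z$ and $\delta$ are feasible for a finite program and its dual. Apply it to the terms in the support of $\delta$. This gives the same inequality for infinite programs, and it gives $M_{A^\theta}\ge\theta^{\sum\delta_i}v(\delta)$. Hence

$$M_B\le m_A\le M_A. \tag{2.4}$$

A *program over* a pattern $\mathcal P$ is one formed by the following steps.

1. Replace each exponent $a_i$ by $Wa_i$, where $W:\mathbb R^m\to\mathbb R^{m'}$ is linear. This substitutes monomials for the variables $t_j$.
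2. Assign positive coefficients, and make each block a constraint.
3. Adjoin a posynomial objective and finitely many posynomial constraints.

A statement *holds over* $\mathcal P$ if it is true of every program over $\mathcal P$.

## 3. Supporting subspaces and obstructions.

A linear subspace $L$ *supports* a pattern if, whenever a finite combination $\sum\delta_ia_i$ with positive coefficients lies in $L$, each $a_i$ in it lies in $L$. Let $C$ be the cone of finite nonnegative combinations of the exponents, including $0$, and let

$$N=C\cap(-C).$$

**Lemma 1.** *The subspace $N$ supports the pattern. There are supporting subspaces $\mathbb R^m=L_0\supset L_1\supset\dots\supset L_r=N$ such that each consecutive pair $H\supset L$ has a unit vector $d\in H$ with*

$$L=H\cap d^\perp,\qquad a_i\cdot d\le0\ \text{ for all } a_i\in H. \tag{3.1}$$

*Proof.* Suppose $y=\sum\delta_ia_i\in N$ with positive coefficients. For each index $j$ in the sum, $-\delta_ja_j=-y+\sum_{i\ne j}\delta_ia_i\in C$. So $a_j\in N$, and $N$ is supporting.

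Let $H$ be a supporting subspace that strictly contains $N$. The convex hull of the exponents in $H\setminus N$ does not meet $N$. Its orthogonal projection on $H\cap N^\perp$ is therefore a convex set, possibly empty, which omits the origin. Separation gives a unit vector $d\in H\cap N^\perp$ with $a_i\cdot d\le0$ for all $a_i\in H$.

Put $L=H\cap d^\perp$, which contains $N$. A positive combination lying in $L$ uses only exponents in $H$. Its inner product with $d$ vanishes, so it uses only exponents in $L$. Thus $L$ is supporting. Start from $\mathbb R^m$ and repeat. ∎

The triples $(H,L,d)$ of Lemma 1 will be called *links*. For $a\notin L$ write

$$\varphi_L(a)=\operatorname{dist}(a,L)/|a|.$$

An *obstruction* is a sequence of one of the following two kinds, relative to some supporting subspace $L$.

**Grazing sequence.** This is a sequence of indices $i_n$ such that $a_{i_n}\notin L$ and $\varphi_L(a_{i_n})\to0$, and such that either the blocks $k(i_n)$ are distinct or $|a_{i_n}|\to\infty$. It is *strong* if $\inf_n|a_{i_n}|>0$.

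**Slow sequence.** This is a sequence of pairs $i_n,j_n\in I_{k_n}$, with the $k_n$ distinct, such that for some fixed vector $x$

$$a_{i_n}\notin L,\qquad a_{i_n}\to0,\qquad a_{j_n}\in L,\qquad 0<a_{j_n}\cdot x\le\log\frac1{|a_{i_n}|}. \tag{3.2}$$

It is *strong* if in addition $a_{j_n}\cdot x$ has a finite positive limit.

**Lemma 2.** *If the pattern of a program over $\mathcal P$ has an obstruction, then so does $\mathcal P$. The same is true of strong obstructions.*

*Proof.* Let the obstruction be relative to $L'$. After finitely many members are discarded, it uses none of the adjoined terms. The subspace $L=W^{-1}(L')$ supports $\mathcal P$. Since $W$ induces an injection of $\mathbb R^m/L$ into $\mathbb R^{m'}/L'$, there is a constant $D$ with

$$|Wa|\le D|a|,\qquad \operatorname{dist}(a,L)\le D\operatorname{dist}(Wa,L')\le D|Wa|. \tag{3.3}$$

Hence a grazing sequence, or a strong one, is also such a sequence for $\mathcal P$.

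Now consider a slow sequence with vector $x'$, and put $x=W^Tx'$. If $a_{i_n}$ does not tend to zero, then (3.3) and $Wa_{i_n}\to0$ yield a strong grazing subsequence for $\mathcal P$. So suppose $a_{i_n}\to0$. If the given sequence is strong, then a tail of it is a strong slow sequence for $\mathcal P$.

In the remaining case, if $\liminf|Wa_{i_n}|/|a_{i_n}|=0$, then (3.3) yields a grazing subsequence. Otherwise $|Wa_{i_n}|\ge|a_{i_n}|^2$ for large $n$, and (3.2) holds for large $n$ with the vector $x/2$. ∎

## 4. Reduced programs.

Each subspace $L$ defines a relaxation of A.

**Reduced program $A_L$.** Let $g_k^L$ be the sum of those terms of $g_k$ whose exponents lie in $L$, an empty sum being zero. Minimize $g_0^L$ subject to $g_k^L\le1$ for all $k\in K$.

Denote the infimum by $M(L)$. Thus $M(\mathbb R^m)=M_A$. The other end of the chain in Lemma 1 gives the dual value.

**Theorem 1.** *If $L$ supports the pattern of A, then $M_B\le M(L)$. Suppose that A is consistent, or that B is consistent and $M_B<\infty$. Then $A_N$ has a feasible point $x$ with $g_0^N(x)=M(N)=M_B$.*

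*Proof.* By (2.3), a feasible $\delta$ uses only exponents in $L$. Weak duality then gives the first assertion.

Suppose B is consistent and $M_B<\infty$. Choose a finite set $J$ of indices, with exponents in $N$, which contains the support of a feasible $\delta$ and whose exponents generate $N$ as a cone. This is possible because the vectors of a basis of $N$ and their negatives lie in $C$, and $N$ is supporting.

Let $F\supseteq J$ be any finite set of indices with exponents in $N$, and let $g_{k,F}$ be the corresponding partial sums. They define a finite program whose dual is consistent and has supremum at most $M_B$. Its terms depend only on the projection of $z$ on $N$. By (III) for finite programs, the closed set

$$\{z\in N:\ g_{0,F}(z)\le M_B+\epsilon,\ \ g_{k,F}(z)\le1+\epsilon\ \text{ for } k\in K\}$$

is nonempty for every $\epsilon>0$. It is bounded, because $a_i\cdot z$ is bounded above on it for each $i\in J$. These compact sets decrease as $F$ grows and $\epsilon$ shrinks, so they have a common point $x$. This point is feasible for $A_N$, and $g_0^N(x)\le M_B$.

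If A is consistent, then $M_B<\infty$ by (2.4). So it remains to treat the case that A is consistent and B is not. Then no exponent of $g_0$ lies in $N$, for otherwise its negative would lie in $C$ and (2.3) could be solved. Hence $g_0^N=0=M_B$, and any feasible point of A serves. ∎

*Remark.* Under the hypotheses of Theorem 1, nothing is gained by admitting infinitely supported $\delta$ for which $\sum\delta_i(1+|a_i|)$ and the series for $\log v(\delta)$ converge absolutely. Applying (3.1) to (2.3), one link at a time, shows that such a $\delta$ uses only exponents in $N$. Jensen's inequality in each block then gives $v(\delta)\le\prod_{\lambda_k>0}g_k^N(x)^{\lambda_k}\le M_B$.

A gap must therefore arise at one of the links. The following notation for a link is used here and in Sections 5 and 7.

Suppose A is consistent. A translation of $z$ changes neither the pattern nor the values of the programs, so we take the origin to be feasible. Fix a link $(H,L,d)$, a feasible point $x$ of $A_L$, and a number $0<\alpha<1$. For $s>0$ put

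$$z=\alpha x+sd. \tag{4.1}$$

Call a term *fading* if $a_i\in H\setminus L$. Let $Q_k$ be the sum of the fading terms in block $k$, so that $g_k^H=g_k^L+Q_k$. A fading term has $a_i\cdot d=-\operatorname{dist}(a_i,L)<0$, and therefore

$$u_i(z)\le c_i\exp\{-|a_i|\,(s\varphi_L(a_i)-|x|)\}. \tag{4.2}$$

Since $d\perp L$, convexity gives $g_k^L(z)\le\alpha g_k^L(x)+(1-\alpha)g_k^L(0)$. Thus the inequality

$$Q_k(z)\le(1-\alpha)Q_k(0) \tag{4.3}$$

implies

$$g_k^H(z)\le\alpha g_k^L(x)+(1-\alpha)g_k(0). \tag{4.4}$$

For $k\in K$ the right side of (4.4) is at most 1.

**Lemma 3.** *Let the origin be feasible for A, and let the pattern of A have no strong grazing sequence. Suppose that for each choice of the link, $x$ and $\alpha$ there are a finite set $K'\subseteq K$ and a number $s_0$ such that*

$$g_k^H(z)\le1\qquad\text{for all } k\in K\setminus K',\ s\ge s_0. \tag{4.5}$$

*Then $M_A=M_B$.*

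*Proof.* Fix $k\in K\cup\{0\}$. There is an integer $n$ such that every fading term of this block with $|a_i|\ge n$ has $\varphi_L(a_i)\ge1/n$. Otherwise the block would contain a strong grazing sequence. For $s\ge n|x|$, inequality (4.2) bounds every fading term of the block by $c_ie^{n|x|}$. These bounds are summable, and each fading term tends to zero as $s\to\infty$. By dominated convergence $Q_k(z)\to0$. So (4.3) holds for large $s$; it is trivial if the block has no fading term.

Apply this to $k=0$ and to the finitely many $k\in K'$. For large $s$ the point $z$ is then feasible for $A_H$, and (4.4) gives

$$M(H)\le\alpha g_0^L(x)+(1-\alpha)g_0(0).$$

Let $\alpha\to1$ and take the infimum over $x$, obtaining $M(H)\le M(L)$. Following the chain gives $M_A\le M(N)$, and $M(N)=M_B$ by Theorem 1. The reverse inequality is (2.4). ∎

The next lemma is used to construct gaps.

**Lemma 4.** *Let $L$ support $\mathcal P$, let $0\ne x\in L$, and put $\xi(z)=x\cdot z/|x|^2$. Suppose positive coefficients for $\mathcal P$ can be chosen so that*

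*(a) $g_k(0)\le1$ and $g_k^L(x)\le1$ for every block $k$;*

*(b) $\xi(z)\le\frac12$ whenever $z\in\mathbb Rx+L^\perp$ and $g_k(z)\le1$ for all $k$.*

*Then for every $\tau>0$ some consistent program over $\mathcal P$ has*

$$M_B=e^{-\tau},\qquad e^{-\tau/2}\le M_A\le1. \tag{4.6}$$

*It can be taken superconsistent if $\sup_kg_k(0)<1$. If only consistency is required, it can be formed with $W$ the identity.*

*Proof.* Let $W$ be the orthogonal projection on $\mathbb Rx+L^\perp$. Minimize $e^{-\tau\xi(z)}$ subject to $e^{\xi(z)-1}\le1$ and to $g_k(Wz)\le1$ for all $k$. The origin is feasible, and it shows superconsistency when $\sup_k g_k(0)<1$. Since $\xi(Wz)=\xi(z)$, condition (b) gives $M_A\ge e^{-\tau/2}$.

The two new exponents lie in $L$, and $a_i-Wa_i\in L$ for every $i$. So $L$ supports the new pattern, and the same old terms have exponents in $L$. By (a) the point $x$ is feasible for the reduced program. Hence $M_B\le e^{-\tau}$ by Theorem 1. The dual vector with entry 1 on the objective and $\tau$ on the new constraint attains this value.

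To avoid the substitution, adjoin instead the constraints $e^{\pm b\cdot z}\le1$, where $b$ runs through a basis of $L\cap x^\perp$. They confine $z$ to $\mathbb Rx+L^\perp$, and their exponents lie in $L$, so the same argument applies. ∎

In applying Lemma 4 we specify the coefficients of certain *marked* terms and a number $r_k>0$ for each block. Because blocks are countable, the unmarked terms of block $k$ can be given positive coefficients so small that their sum is at most $r_k$ both at $0$ and at $x$. This is always understood to be done, with $r_k=1/2$ in blocks having no marked term.

**Lemma 5.** *If $\mathcal P$ has a grazing sequence, then the hypotheses of Lemma 4 can be met. If the sequence is strong, they can be met with $\sup_kg_k(0)<1$.*

*Proof.* Pass to a subsequence along which $a_{i_n}/|a_{i_n}|$ tends to a unit vector $\ell\in L$. We may also arrange one of two cases. Either the blocks are distinct, or the indices are distinct members of one block and $|a_{i_n}|\ge n$.

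Take $x=2\ell$ and mark the terms $i_n$, with $c_{i_n}=e^{-|a_{i_n}|}$. Let $\omega_k$ be the sum of the marked coefficients in block $k$. In the first case a nonzero $\omega_k$ equals some $e^{-|a_{i_n}|}$, and in the second case $\omega_k\le1/(e-1)$. So $\omega_k<1$, and $\sup\omega_k<1$ if the sequence is strong.

Put $r_k=(1-\omega_k)/2$. Then $g_k(0)\le(1+\omega_k)/2$ and $g_k^L(x)\le r_k$, which gives (a). If all the constraints hold at $z$, then $a_{i_n}\cdot z\le|a_{i_n}|$. In the limit $\ell\cdot z\le1$, which gives (b). ∎

## 5. Superconsistent programs.

For finite programs superconsistency excludes a gap. For infinite programs it does so unless there is a strong obstruction.

**Theorem 2.** *If A is superconsistent and its pattern has no strong obstruction, then $M_A=M_B$. Conversely, if $\mathcal P$ has a strong obstruction, then for every $\tau>0$ some superconsistent program over $\mathcal P$ satisfies (4.6).*

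*Proof.* Choose the origin so that it is feasible and $g_k(0)\le\omega<1$ for all $k\in K$. We verify (4.5). Choose $0<\eta<T$ with

$$e^\eta\omega+e^{-(1-\alpha)T}\le1. \tag{5.1}$$

There is a $\rho>0$, with $\rho|x|\le\eta$, such that only finitely many blocks contain both a fading term with $|a_i|<\rho$ and a term with $a_j\in L$ and $\eta\le a_j\cdot x\le T$. Otherwise we could select such pairs from distinct blocks with $a_i\to0$, and a subsequence would be a strong slow sequence.

There is also a $\kappa>0$ such that only finitely many blocks contain a fading term with $|a_i|\ge\rho$ and $\varphi_L(a_i)<\kappa$. Otherwise there would be a strong grazing sequence.

Let $K'$ consist of the constraint blocks that are exceptional in either sense. Let $s$ be so large that $e^{-\rho(s\kappa-|x|)}\le1-\alpha$, and let $k\in K\setminus K'$. By (4.2), each fading term of block $k$ with $|a_i|\ge\rho$ satisfies $u_i(z)\le(1-\alpha)u_i(0)$. If the block has no other fading term, then (4.3) holds and $g_k^H(z)\le1$.

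Otherwise the block has no term with $a_j\in L$ and $\eta\le a_j\cdot x\le T$. Every fading term is at most $e^\eta$ times its value at the origin, since $\rho|x|\le\eta$. So is every term with $a_j\in L$ and $a_j\cdot x<\eta$. The remaining terms have $a_j\in L$ and $a_j\cdot x>T$, and they satisfy $u_j(z)\le e^{-(1-\alpha)T}u_j(x)$. Adding and using (5.1),

$$g_k^H(z)\le e^\eta g_k(0)+e^{-(1-\alpha)T}g_k^L(x)\le1.$$

Thus Lemma 3 gives $M_A=M_B$.

For the converse, Lemmas 4 and 5 dispose of a strong grazing sequence. Given a strong slow sequence, replace $x$ by a positive multiple of its projection on $L$ so that $\beta_n=a_{j_n}\cdot x$ tends to $\log4$. Discard finitely many members so that $e^{\beta_n}\le5$. Mark the terms $i_n$ and $j_n$, and take

$$c_{j_n}=\tfrac16,\qquad c_{i_n}=\tfrac23,\qquad r_{k_n}=\tfrac1{12}.$$

Then $g_k(0)\le\frac{11}{12}$ and $g_k^L(x)\le\frac{11}{12}$ for all $k$. If $z\in\mathbb Rx+L^\perp$ satisfies the constraints, then

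$$\tfrac16e^{\beta_n\xi(z)}+\tfrac23e^{a_{i_n}\cdot z}\le1.$$

Letting $n\to\infty$ gives $4^{\xi(z)}\le2$. So (b) holds, and Lemma 4 applies. ∎

## 6. Subconsistent programs.

Statements (II) and (III) are companions in the finite theory. For infinite programs they require different conditions.

**Theorem 3a.** *Statement (II) holds over $\mathcal P$ if and only if $\mathcal P$ has no strong obstruction.*

*Proof.* Suppose there is no strong obstruction, and let A be a subconsistent program over $\mathcal P$. Each $A^\theta$ is superconsistent, because $A^{\theta'}$ is consistent for $\theta<\theta'<1$. The dual function of $A^\theta$ is $\theta^{\sum\delta_i}v(\delta)$, which is at most $v(\delta)$. Lemma 2 and Theorem 2 therefore give $M_{A^\theta}\le M_B$. Letting $\theta\to1$ and using (2.4) gives $m_A=M_B$.

If there is a strong obstruction, take the superconsistent program of Theorem 2, for which $0<M_B<M_A\le1$. It suffices to show that $m_A=M_A$. Let $\omega<1$ bound its constraint functions at the origin, and fix $0<\alpha<1$. For $\theta$ near 1 we have $\alpha/\theta+(1-\alpha)\omega\le1$. By convexity, $\alpha y$ is then feasible for A whenever $y$ is feasible for $A^\theta$, and

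$$M_A\le\frac{\alpha}{\theta}M_{A^\theta}+(1-\alpha)g_0(0).$$

Let $\theta\to1$ and then $\alpha\to1$. ∎

**Theorem 3b.** *Statement (III) holds over $\mathcal P$ if and only if $a_i\in N$ for all but finitely many indices $i$ of $\mathcal P$.*

*Proof.* The condition passes from $\mathcal P$ to the pattern of any program over it, since $W$ maps $N$ into the corresponding subspace of the new pattern. So let the pattern of A satisfy the condition, and let B be consistent with $M_B<\infty$. Take the point $x$ of Theorem 1.

The exponents outside $N$ have a compact convex hull disjoint from $N$. Hence some $d\in N^\perp$ has a negative inner product with each of them. At $x+sd$ the sum of these finitely many terms tends to zero as $s\to\infty$, while the other terms keep their values at $x$. So every $A^\theta$ is consistent and $M_{A^\theta}\le\theta M_B$. With (2.4) this proves (III).

Conversely, suppose $a_{i_n}\notin N$ for distinct indices $i_n$. Put $c_{i_n}=\exp\{n(1+|a_{i_n}|)\}$, choose the other coefficients so that $g_k^N(0)\le1$ for all $k$, and take the constant objective $g_0=1$. Then B is consistent, and $M_B=1$ by Theorem 1. But $u_{i_n}(z)\ge e^n$ whenever $n\ge|z|$. So no $A^\theta$ is consistent. ∎

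## 7. Consistent programs and the duality gap.

A merely consistent program has no margin in its constraints to absorb small errors. The room for restoring the fading terms must be found within each constraint. This is where the logarithm in (3.2) enters.

**Theorem 4.** *If A is consistent and its pattern has no obstruction, then*

$$M_A=m_A=M_B.$$

*Conversely, if $\mathcal P$ has an obstruction, then for every $\tau>0$ some consistent program over $\mathcal P$, formed with $W$ the identity, satisfies (4.6). Thus (I) holds over $\mathcal P$ if and only if $\mathcal P$ has no obstruction.*

*Proof.* Take the origin to be feasible. We verify (4.5).

Since there is no grazing sequence, there is a $\kappa>0$ such that only finitely many blocks contain a fading term with $\varphi_L(a_i)<\kappa$.

Since there is no slow sequence with the vector $(1-\alpha)x$, there is a $\rho$ with $0<\rho\le\min(\alpha,\frac12)$ such that all but finitely many blocks have the following property. If $i$ and $j$ belong to the block, $i$ is fading, $|a_i|<\rho$, $a_j\in L$ and $a_j\cdot x>0$, then

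$$e^{-(1-\alpha)a_j\cdot x}<|a_i|. \tag{7.1}$$

Indeed, if no such $\rho$ existed, we could select violating pairs from distinct blocks with $a_i\to0$, and these would form such a slow sequence.

Let $K'$ consist of the constraint blocks that are exceptional in either sense. Put $\sigma=s\kappa-|x|$, and let $s$ be so large that

$$\sigma\ge2,\qquad e^{-\sigma\rho}\le1-\alpha.$$

Let $k\in K\setminus K'$. If the block has no fading term, (4.3) is trivial. Otherwise let $\mu\ge0$ be the infimum of $|a_i|$ over its fading terms. By (4.2),

$$Q_k(z)\le e^{-\sigma\mu}Q_k(0).$$

If $\mu\ge\rho$, this gives (4.3), and so $g_k^H(z)\le1$.

Suppose then that $\mu<\rho$. We shall average the values at $x$ and $0$ with the weight $\mu$, which depends on the block, in place of $\alpha$. Since $e^{-2\mu}\le1-\mu$ for $0\le\mu\le\frac12$,

$$Q_k(z)\le(1-\mu)Q_k(0). \tag{7.2}$$

Write $g_k^L=P^++P^-$, where $P^+$ contains the terms with $a_j\cdot x>0$ and $P^-$ contains the others. Taking the infimum over $i$ in (7.1) gives $e^{-(1-\alpha)a_j\cdot x}\le\mu$ for every term of $P^+$. Hence

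$$P^+(z)=P^+(\alpha x)\le\mu P^+(x). \tag{7.3}$$

The function $P^-$ is convex and nonincreasing along the segment from $0$ to $x$, and $\mu\le\alpha$. Hence

$$P^-(z)=P^-(\alpha x)\le P^-(\mu x)\le\mu P^-(x)+(1-\mu)P^-(0). \tag{7.4}$$

Adding (7.2), (7.3) and (7.4) gives

$$g_k^H(z)\le\mu\,g_k^L(x)+(1-\mu)\,g_k(0)\le1.$$

This proves (4.5). Lemma 3 and (2.4) now give the first assertion.

For the converse, Lemmas 4 and 5 dispose of a grazing sequence. Given a slow sequence, replace $x$ by half its projection on $L$. Writing $\beta_n=a_{j_n}\cdot x$ and $\mu_n=|a_{i_n}|$, we have

$$\beta_n>0,\qquad e^{\beta_n}\le\mu_n^{-1/2},\qquad\mu_n\to0.$$

Put $\epsilon_n=(1-e^{-\beta_n})\mu_n$. Mark the terms $i_n$ and $j_n$, and take

$$c_{j_n}=\frac{e^{-\beta_n}}{1+\epsilon_n},\qquad c_{i_n}=\frac{1-e^{-\beta_n}}{1+\epsilon_n},\qquad r_{k_n}=\frac{\epsilon_n}{1+\epsilon_n}.$$

Condition (a) of Lemma 4 holds, because $c_{j_n}+c_{i_n}+r_{k_n}=1$ and $c_{j_n}e^{\beta_n}+r_{k_n}=1$.

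Let $z\in\mathbb Rx+L^\perp$ satisfy the constraints. Applying $e^y\ge1+y$ to the two marked terms of block $k_n$ gives

$$e^{-\beta_n}\big(1+\beta_n\xi(z)\big)+(1-e^{-\beta_n})\big(1-\mu_n|z|\big)\le1+\epsilon_n.$$

Since $1-e^{-\beta_n}\le\beta_n$, it follows that

$$\xi(z)\le e^{\beta_n}\mu_n(1+|z|)\le\mu_n^{1/2}(1+|z|).$$

Letting $n\to\infty$ gives $\xi(z)\le0$. So (b) holds, and Lemma 4 applies. The last sentence of the theorem follows from the first two and Lemma 2. ∎

**Example.** In (1.1) the exponents lie on the two positive coordinate axes, so there is no grazing sequence. Both axes are supporting, and a slow sequence must be relative to one of them.

Relative to the first axis, (3.2) asks that $0<x_1(\log n)^\gamma\le\log n$ for infinitely many $n$. This is possible exactly when $\gamma\le1$, and the sequence can be strong exactly when $\gamma=0$. A slow sequence relative to the second axis requires $\gamma<0$, and it is never strong. Finally $N=\{0\}$. Theorems 4, 3a and 3b now give the claims made in the introduction.

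The criterion becomes especially simple if only the set of permitted exponents is prescribed. Rays and lines below pass through the origin.

**Corollary 1.** *Let $E\subseteq\mathbb R^m$.*

*(i) Statement (I) holds over every pattern with exponents in $E$ if and only if either $E$ lies on a line, or $E\setminus\{0\}$ lies on finitely many rays and is bounded away from the origin.*

*(ii) Statement (I) holds over every pattern with finitely many blocks and exponents in $E$ if and only if $E$ lies in the union of a ball and finitely many rays.*

*Proof.* On finitely many rays $\varphi_L$ takes finitely many positive values, so these rays contain no grazing sequence. A slow sequence needs nonzero exponents tending to zero, and it needs two linearly independent exponents. This proves sufficiency in (i). With finitely many blocks there is no slow sequence, and a grazing sequence must leave every ball. This proves sufficiency in (ii).

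Now suppose $E$ contains nonzero vectors $b_n$ with distinct directions. Pass to a subsequence such that $b_n/|b_n|\to\ell$ and $b_n\notin L=\mathbb R\ell$. Pass to a further subsequence such that the normalized components of $b_n$ orthogonal to $\ell$ converge to a vector $w$, and $w\cdot b_n>0$ for all $n$. Then $L$ supports the family $b_n$. Placing the $b_n$ in separate blocks gives a grazing sequence. If the condition in (ii) fails, the $b_n$ can be chosen with $|b_n|\to\infty$, and then they give a grazing sequence in a single block.

In the remaining case of (i), $E$ contains nonzero vectors $b_n\to0$ on one ray and a vector $b$ off the line of that ray. The blocks $\{b_n,b\}$, for large $n$, form a slow sequence with $L=\mathbb Rb$ and $x=b$. ∎

The next consequence concerns uncertain coefficients. It is an identity of the kind that Beck and Ben-Tal [13] obtain under compactness and a Slater condition. Neither assumption is needed here.

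**Corollary 2.** *Let $g_0$ be a posynomial, let $a_1,\dots,a_n\in\mathbb R^m$, and let $U_1,\dots,U_p$ be nonempty convex subsets of $[0,\infty)^n$. Let A be the minimization of $g_0$ subject to*

$$\sum_{i=1}^n c_ie^{a_i\cdot z}\le1\qquad\text{for all } c\in U_1\cup\dots\cup U_p.$$

*If A is consistent, then $M_A=M_B$. This value is also the supremum of the infima of the finite programs obtained by keeping one vector $c$ from each $U_k$.*

*Proof.* Omit the terms with zero coefficient. Only finitely many distinct exponents occur, so there is no obstruction and $M_A=M_B$.

Let $\delta$ be feasible for B. For a fixed $k$, suppose it uses the vectors $c^h\in U_k$, with entries $\delta_i^h$ and block sums $\lambda^h>0$. Put

$$\lambda=\sum_h\lambda^h,\qquad\bar c=\sum_h\frac{\lambda^h}{\lambda}c^h\in U_k,\qquad\bar\delta_i=\sum_h\delta_i^h.$$

The inequality of the arithmetic and geometric means gives, whenever $\bar\delta_i>0$,

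$$\prod_{h:\,\delta_i^h>0}\Big(\frac{\lambda^hc_i^h}{\delta_i^h}\Big)^{\delta_i^h}\le\Big(\frac{\lambda\bar c_i}{\bar\delta_i}\Big)^{\bar\delta_i}.$$

Do this for each $k$, choosing $\bar c\in U_k$ arbitrarily if $\delta$ does not use $U_k$, and leave the entries of the objective unchanged. The result is a feasible dual vector for the finite program with the vectors $\bar c$, and its value is at least $v(\delta)$. So the infimum of that program lies between $v(\delta)$ and $M_A$. Take the supremum over $\delta$. If B is inconsistent, all the values are zero. ∎

Corollary 2 covers the requirement that $\sum_ie^{a_i\cdot z}C_i$ have no eigenvalue above 1, where the $C_i$ are positive semidefinite matrices. Take for $U_k$ the set of vectors $(\operatorname{tr}RC_i)_i$, where $R$ runs through the positive semidefinite matrices of trace one.

The criteria of this paper concern all programs over a pattern at once, so a particular program with an obstruction may still be free of a gap. The equality $m_A=M_A$, which is Duffin's Theorem 5, holds under the hypothesis of Theorem 4. The patterns for which that equality alone always holds have not been characterized here.
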